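\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\var}{\textup{Var}}
\newcommand{\se}{\widehat{\textup{se}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Dcon}{\stackrel{D}{\rightarrow}}
\newcommand{\Pcon}{\stackrel{P}{\rightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A sharp threshold for the unadjusted Poisson Wald test under
covariate-adaptive randomization with exponential-tailed covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Ma, Qin and Hu showed that stratified randomization makes the unadjusted
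Wald test in Poisson regression valid when the covariates take finitely many
values. Their variance formula involves only the mean of the response. We
determine how far this validity can be extended, by any design, to responses
with infinite variance. Let the omitted covariate be nonnegative, with density
within constant factors of $e^{-x}$, and let $\beta$ be its coefficient. The
response then has finite variance for $\beta<1/2$ and finite mean for
$\beta<1$. Suppose that only an upper bound $\beta_U<1$ on $\beta$ is known. If
$\beta_U<1-1/\pi$, we construct a sequential biased coin design under which
the unadjusted test is asymptotically valid, and the unadjusted estimator is
asymptotically as precise as if $\beta$ were known. If $\beta_U>1-1/\pi$, no
design with asymptotically equal arms makes the test valid for all
$\beta\le\beta_U$, even if it sees all covariates in advance. The critical tail
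index of the response is thus $\pi/(\pi-1)\approx1.47$, compared with $2$ for
designs based on ranks or on a fixed discretization. For a general interval of
coefficients, the threshold is given by a complete elliptic integral. The
behavior exactly at the threshold is left open.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many trials use baseline covariates to allocate patients and then omit them
from the primary analysis. The effect on the test for treatment effect depends
on the model. In linear models, the two sample $t$-test becomes conservative
under stratified designs \cite{Shao2010,Bugni2018}. For generalized linear
models, Gail \cite{Gail1988} studied perfectly balanced trials, and Li et al.\
\cite{Li2021} derived the null distribution of the unadjusted Wald statistic
under a broad class of designs for discrete covariates. Zhai and Hu
\cite{Zhai2026} extended that theory to several arms.

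Poisson regression has a special place in these results. The limiting null
variance of the Wald statistic found by Li et al.\ \cite{Li2021} is
\begin{align}\label{eq:li}
\frac{\Ex[\var(Y|X)]+\sigma_h^2}{\Ex[Y]}=1+\frac{\sigma_h^2}{\Ex[Y]},
\end{align}
where $\sigma_h^2$ measures how well the design balances $\Ex[Y|X]$.
Stratified permuted blocks give $\sigma_h^2=0$, so the design removes the
whole effect of the overdispersion created by omitting $X$. The variance of
$Y$ does not appear in \eqref{eq:li}. This suggests that, with continuous
covariates, a good design might deliver a valid test whenever $Y$ has a finite
mean. Continuous covariates were left open in \cite{Li2021}, and the question
of moments arises as soon as they are allowed, because the log link turns an
exponential tail of $X$ into a Pareto tail of $Y$.

The available theory does not answer this question. Results for matched pairs
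\cite{Bai2022} and for sequential balancing of covariate features
\cite{Ma2024} assume at least second moments. The recent comparison of
discretized and continuous designs by Zhao and Hu \cite{Zhao2026} assumes a
square integrable regression function and more than two moments for the
features. The guarantees for the Gram--Schmidt walk design \cite{Harshaw2024}
scale with the largest feature vector in the sample, which here is of larger
order than $\sqrt n$. Cytrynbaum \cite{Cytrynbaum2026} proved lower bounds
over all designs, but these are driven by dimension and smoothness. Work on
heavy-tailed responses has either changed the estimator
\cite{Athey2023,LiH2024} or described the nonnormal limits that occur under
complete randomization \cite{Chen2026}. To our knowledge, it has not been
determined how heavy a tail can be removed by design alone.

We solve this problem for Poisson regression with nonnegative covariates whose
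density is comparable to an exponential density. The answer lies strictly
between one and two moments. We find the best exponent of the imbalance of the
conditional means over an interval of coefficients, in the whole range in
which that exponent is positive. It is approached by a sequential design and
cannot be improved by any assignment of the patients. Comparing it with $1/2$
gives the threshold for validity of the test.

Several tools are borrowed. The design superposes biased coins
\cite{Efron1971}, one for each member of an orthogonal system. This device is
due to Dwivedi et al.\ \cite{Dwivedi2019}, who used Haar functions for online
thinning; see also Bansal et al.\ \cite{Bansal2020}. Our system is the
classical Takenaka--Malmquist, or M\"untz--Legendre, system
\cite{Borwein1994}, with nodes that follow a Green equilibrium measure as in
rational approximation \cite{Saff1997}. Bounding signed sums from below by
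subharmonicity is familiar from work on Littlewood-type polynomials
\cite{Borwein1999}. Our contribution is to show that these two approaches give
the same exponent for heavy-tailed balancing.

Section~\ref{sec:main} sets up the problem and states the main results.
Section~\ref{sec:common} treats the designs in common use, and
Section~\ref{sec:design} describes the new one. Section~\ref{sec:general}
allows several covariates, and Section~\ref{sec:conclusion} discusses
limitations. All proofs are in the Appendix.

\section{Wald Test under Poisson Regression with an Unbounded
Covariate}\label{sec:main}

\subsection{Framework and Notations}

A trial enrolls $n$ patients, whose covariates $X_1,\ldots,X_n$ are
independent copies of $X$. Until Section~\ref{sec:general}, $X$ is a scalar
that satisfies the following condition.

\medskip
\noindent\textbf{Condition (E)} $X$ takes values in $[0,\infty)$ and has a
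density $f$ with $\underline c\,e^{-x}\le f(x)\le\bar c\,e^{-x}$ for all
$x\ge0$, where $0<\underline c\le\bar c<\infty$.
\medskip

\noindent
Any other known exponential rate reduces to this one by rescaling $X$. An
example is the logarithm of a baseline measurement with a Pareto distribution.

Let $T_i\in\{0,1\}$ be the assignment of patient $i$. Write $n_1=\sum_iT_i$,
$n_0=n-n_1$ and $D_n=n_1-n_0$. Given all covariates and assignments, the
responses are independent Poisson variables with
\begin{align}\label{eq:true}
\Ex[Y_i|T_i,X_i]=\exp(\mu+\delta T_i+\beta X_i).
\end{align}
For $r\ge1$, the moment $\Ex[Y^r]$ is finite exactly when $r\beta<1$. We
therefore call $1/\beta$ the tail index of the response when $\beta>0$.

When the trial is planned, $\beta$ is known only to lie in
\begin{align*}
\cB=\{\beta\in\mathbb R:\beta_L\le\beta\le\beta_U\},\qquad
-\infty\le\beta_L<\beta_U,\quad 0<\beta_U<1.
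\end{align*}
A \emph{design} specifies, for each $n$, a conditional distribution of
$(T_1,\ldots,T_n)$ given $(X_1,\ldots,X_n)$. It may depend on $f$ and $\cB$,
but not on $(\mu,\delta,\beta)$ or on the responses. It is \emph{sequential}
if patient $i$ is assigned using only $X_1,\ldots,X_i$ and the earlier
assignments.

\subsection{Working Model and Wald Test}

The analyst fits a Poisson model with mean $\exp(\mu+\delta T)$. If $Y_{(1)}$
and $Y_{(0)}$ are the total counts in the two arms, this gives
\begin{align*}
\hat\delta=\log\frac{Y_{(1)}/n_1}{Y_{(0)}/n_0},\qquad
\se=\left(\frac1{Y_{(1)}}+\frac1{Y_{(0)}}\right)^{1/2},\qquad
S=\frac{\hat\delta}{\se}.
\end{align*}
The values assigned to these quantities when a total is zero do not affect our
results. The Wald test rejects $H_0:\delta=0$ when $|S|$ exceeds the standard
normal quantile $Z_{1-\alpha/2}$. We fix $\mu$ and $\alpha\in(0,1)$, and write
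$\alpha_n(\beta)$ for the rejection probability under $H_0$. The test is
\emph{valid} at $\beta$ if $\alpha_n(\beta)\to\alpha$.

The behavior of the test is governed by the imbalance
\begin{align*}
W_n(\beta)=\sum_{i=1}^n(2T_i-1)e^{\beta X_i}.
\end{align*}
Condition (B) of Li et al.\ \cite{Li2021} requires that
$e^\mu W_n(\beta)/\sqrt n\Dcon N(0,\sigma_h^2)$. For $\beta>1/2$, the largest
term of $W_n(\beta)$ is of order $n^\beta\gg\sqrt n$. It must be cancelled by
many patients with smaller covariates, and one assignment must achieve this
for every $\beta\in\cB$.

\subsection{Main Results}

Let $K(k)=\int_0^1\{(1-t^2)(1-k^2t^2)\}^{-1/2}dt$ be the complete elliptic
integral of the first kind, and define
\begin{align}\label{eq:kappa}
\kappa=(1-\beta_U)\,K\!\left(\frac{1-\beta_U}{1-\beta_L}\right),\qquad
\kappa_1=\min(\kappa,1).
\end{align}
For $\beta_L=-\infty$, this means $\kappa=\pi(1-\beta_U)/2$. The first theorem
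identifies $1-\kappa$ as the best exponent of the imbalance whenever
$\kappa\le1$.

\begin{theorem}\label{thm:imbalance}
Assume Condition (E).
\begin{enumerate}
\item[(i)] Let $0<\varepsilon<\kappa_1/3$. The sequential design of
Section~\ref{sec:design}, which depends only on $\cB$ and $\varepsilon$,
satisfies $D_n=O_P(n^{2\varepsilon})$ and, for every compact
$\cB_0\subset\cB$,
\begin{align*}
\max_{\beta\in\cB_0}|W_n(\beta)|=O_P\big(n^{1-\kappa_1+5\varepsilon}\big).
\end{align*}
\item[(ii)] For every $\varepsilon>0$ there is a compact $\cB_0\subset\cB$
such that
\begin{align*}
P\Big\{\min_{(T_1,\ldots,T_n)\in\{0,1\}^n}\ \max_{\beta\in\cB_0}
|W_n(\beta)|\ge n^{1-\kappa-\varepsilon}\Big\}\to1.
\end{align*}
Moreover, under any design there is a fixed $\beta\in\cB_0$ with
$\limsup_nP\{|W_n(\beta)|\ge n^{1-\kappa-\varepsilon}\}>0$.
\end{enumerate}
\end{theorem}

Thus Condition (B) of \cite{Li2021} can be met on all of $\cB$ with
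$\sigma_h^2=0$ if $\kappa>1/2$. If $\kappa<1/2$, it cannot be met on all of
$\cB$ with any finite values of $\sigma_h^2$. The next theorem gives the
consequences for inference.

\begin{theorem}\label{thm:test}
Assume Condition (E) and model \eqref{eq:true}.
\begin{enumerate}
\item[(i)] Let $\kappa>1/2$, and use the design of Section~\ref{sec:design}
with $0<5\varepsilon<\kappa_1-1/2$. Then, for all $\mu$, $\delta$ and
$\beta\in\cB$,
\begin{align*}
\frac{\hat\delta-\delta}{\se}\Dcon N(0,1),\qquad
n\,\se^{\,2}\Pcon\frac{2(1+e^{-\delta})}{\Ex[e^{\mu+\beta X}]}.
\end{align*}
In particular, the test is valid at every $\beta\in\cB$. Also,
$\hat\delta-\tilde\delta=o_P(n^{-1/2})$, where $\tilde\delta$ is the maximum
likelihood estimate in model \eqref{eq:true} with $\beta$ known.
\item[(ii)] Let $\kappa<1/2$. Under any design with $n_1/n\Pcon1/2$,
sequential or not,
\begin{align}\label{eq:size}
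\sup_{\beta\in\cB}\ \limsup_{n\to\infty}\alpha_n(\beta)
\ \ge\ 1-2\kappa(1-\alpha)\ >\ \alpha,
\end{align}
and there is a $\beta\in\cB$ at which $\sqrt n(\hat\delta-\delta)$ is not
bounded in probability.
\end{enumerate}
\end{theorem}

When $\beta_L=-\infty$, Theorem~\ref{thm:test} says the following about
designs with asymptotically equal arms:
\begin{enumerate}
\item[(i)] if $\beta_U<1-1/\pi$, one design makes the test valid for all
$\beta\le\beta_U$;
\item[(ii)] if $\beta_U>1-1/\pi$, no design does.
\end{enumerate}
The critical coefficient $1-1/\pi\approx0.682$ corresponds to the tail index
$\pi/(\pi-1)\approx1.467$. At the nominal level 5\%, the bound \eqref{eq:size}
exceeds 40\% for $\beta_U=0.8$ and 70\% for $\beta_U=0.9$.

\begin{remark}
A lower bound on the coefficient helps little unless it is close to the upper
bound. The solution $\beta_U$ of $\kappa=1/2$ is about $0.690$ for
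$\beta_L=0$ and $0.712$ for $\beta_L=1/2$. On the other hand,
$\kappa\to\infty$ as $\beta_L\uparrow\beta_U$. Every $\beta<1$ therefore has a
neighborhood on which some design gives a valid test. The obstruction comes
from heavy tails and uncertainty about $\beta$ together.
\end{remark}

\section{Test Size under Some Commonly Used Designs}\label{sec:common}

In practice, a continuous covariate usually enters the design through its
categories or its ranks. Fix, for each $n$, a partition of $[0,\infty)$ into
intervals of length at least $h_n$, where $0<h_n\le1$. We say that a design
has \emph{resolution} $h_n$ if its assignments are a function of the ranks of
$X_1,\ldots,X_n$, the intervals that contain them, and independent random
numbers. Complete randomization, matching of neighbors in the ordered sample,
and every design applied to a fixed finite categorization of $X$ into
intervals have a constant resolution. The last class includes stratified
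permuted blocks and the other designs considered in \cite{Li2021}.

\begin{theorem}\label{thm:common}
Assume Condition (E) and model \eqref{eq:true}.
\begin{enumerate}
\item[(i)] Suppose that consecutive patients in the ordered sample are paired,
with one patient left over if $n$ is odd, and that each pair is split between
the arms. Then the test is valid at every $\beta<1/2$.
\item[(ii)] Let $1/2<\beta<1$. If a design has $n_1/n\Pcon1/2$ and resolution
$h_n$ with $n^{\beta-1/2}h_n\to\infty$, then $\alpha_n(\beta)\to1$.
\end{enumerate}
\end{theorem}

For $1/2<\beta\le\beta_U<1-1/\pi$, the Type I error of the same test therefore
tends to one under the usual designs and to $\alpha$ under the design below.

\section{Proposed Design}\label{sec:design}

Put $a=1-\beta_U$ and $b=1-\beta_L$, so that $z=1-\beta$ ranges over
$I=[a,b]\cap\mathbb R$. Define a measure on $I$ by
\begin{align}\label{eq:lambda}
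\lambda(dt)=\frac a\pi\,\frac{dt}{\sqrt{(t^2-a^2)(1-t^2/b^2)}},
\end{align}
where $t^2/b^2=0$ if $b=\infty$. Before the trial, fix nodes $z_1=1$ and
$z_2,z_3,\ldots\in I$ that are spread according to $\lambda$, as constructed
in Lemma~\ref{lem:nodes}. Set
\begin{align*}
\ell_j=\sum_{l\le j}\frac2{z_l},\qquad
\Theta_j(z)=\prod_{l\le j}\frac{z-z_l}{z+z_l},\qquad \Theta_0=1.
\end{align*}
Let $\phi_j$ be the real exponential polynomial with Laplace transform
\begin{align}\label{eq:laplace}
\hat\phi_j(z)=\int_0^\infty e^{-zx}\phi_j(x)\,dx
=\frac{\sqrt{2z_j}}{z+z_j}\,\Theta_{j-1}(z).
\end{align}
The features to be balanced, and their imbalances after $i$ patients, are
\begin{align*}
\psi_j(x)=e^x\phi_j(x),\qquad
\Lambda_{i,j}=\sum_{k\le i}(2T_k-1)\psi_j(X_k).
\end{align*}
Since $\psi_1=\sqrt2$, the first feature controls $D_n$.

The first patient is assigned by a fair coin. For $i\ge1$, let $N$ be the
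power of two with $N\le i<2N$, and assign patient $i+1$ as follows.
\begin{enumerate}
\item Let $\cJ_N=\{j:\ell_j\le(1-\varepsilon)\log N\}$. Write $\phi$, $\psi$
and $s_i$ for the column vectors with entries $\phi_j$, $\psi_j$ and
$\sgn(\Lambda_{i,j})$, $j\in\cJ_N$, where $\sgn(0)=0$.
\item Compute $\hat Q_N=N^{-1}\sum_{k\le N}\psi(X_k)\phi(X_k)^\top$ and
$w_N=\frac12\exp(-\sqrt{\log N})$.
\item Let $u_{i+1}$ be $w_N^2\,\phi(X_{i+1})^\top\hat Q_N^{-1}s_i$, truncated
to $[-w_N,w_N]$. Put $u_{i+1}=0$ if $\cJ_N$ is empty or $\hat Q_N$ is
singular.
\item Set $T_{i+1}=1$ with probability $(1-u_{i+1})/2$.
\end{enumerate}

The design uses neither $f$ nor the final sample size. Its allocation
probabilities lie in $[1/4,3/4]$ and tend to $1/2$, and it treats the two arms
symmetrically.

\begin{remark}
The proof of Theorem~\ref{thm:imbalance}(i) follows a simple outline. The
factor $\hat Q_N^{-1}$ decouples the features, so that each $\Lambda_{i,j}$
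drifts toward zero as under Efron's coin. The function $\phi_j$ is small
beyond $x\approx\ell_j$, and as a result $|\Lambda_{n,j}|$ is roughly at most
$\min(e^{\ell_j},n)$. The coefficient of $\psi_j$ in the expansion of
$e^{\beta x}$ is roughly at most $e^{-\kappa\ell_j}$. For $\kappa\le1$, the
product of these bounds is largest at $\ell_j=\log n$, where it equals
$n^{1-\kappa}$.
\end{remark}

\section{General Results with Several Covariates}\label{sec:general}

The threshold is the same for any fixed number $p$ of covariates. For
$x\in[0,\infty)^p$, write $|x|=x_1+\cdots+x_p$, and read $\beta x$ as an inner
product. In the design, let $j=(j_1,\ldots,j_p)$ range over vectors of
positive integers, and use
\begin{align}\label{eq:tensor}
\phi_j(x)=\prod_{k=1}^p\phi_{j_k}(x_k),\qquad
\psi_j(x)=e^{|x|}\phi_j(x),\qquad
\ell_j=\sum_{k=1}^p\ell_{j_k}.
\end{align}

\begin{theorem}\label{thm:general}
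Let $p$ be fixed and $\beta_L\le0$. Suppose that $X$ takes values in
$[0,\infty)^p$ and has a density between $\underline c\,e^{-|x|}$ and
$\bar c\,e^{-|x|}$. Then Theorems~\ref{thm:imbalance} and~\ref{thm:test} hold
with $\cB^p$ in place of $\cB$ and with the same $\kappa$.
\end{theorem}

The covariates in Theorem~\ref{thm:general} may be dependent, and the design
does not need to know their joint density.

\section{Conclusions}\label{sec:conclusion}

The validity of the unadjusted Poisson test established by Li et al.\
\cite{Li2021} extends to unbounded continuous covariates, and to some
responses with infinite variance. It does not extend to all responses for
which formula \eqref{eq:li} makes sense. Under Condition (E), the boundary is
$\kappa=1/2$.

We have not settled the case $\kappa=1/2$, and we do not claim that the
constant in \eqref{eq:size} is sharp. The design was built to attain an
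exponent. Its biases are very small, and we make no claim about its
performance at practical sample sizes. It also requires the exponential rate
of the covariate to be known.

The positive result relies on the Poisson variance function. For negative
binomial or gamma responses with a fixed shape parameter and log link,
$\Ex[\var(Y|X)]$ is already infinite when $\beta\ge1/2$. The negative result
concerns only the unadjusted analysis. It shows that, beyond the threshold,
covariate-adaptive randomization cannot take the place of adjustment in the
working model.

\section*{Appendix: Proofs}

We begin with six lemmas. Lemma~\ref{lem:potential} is used in both bounds,
Lemmas~\ref{lem:nodes}--\ref{lem:drift} in the upper bound, and
Lemma~\ref{lem:lower} in the lower bound. Lemma~\ref{lem:wald} passes from
imbalance to the Wald statistic. The letter $C$ denotes constants that do not
depend on $n$, $N$ or $j$. We use the von Bahr--Esseen inequality
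\cite{vonBahr1965}: martingale differences $\zeta_i$ satisfy
$\Ex|\sum\zeta_i|^q\le2\sum\Ex|\zeta_i|^q$ for $1\le q\le2$.

The first lemma is a classical computation of a Green potential. For
$\re z\ge0$, let
\begin{align*}
G(z)=\int_I\log\left|\frac{t+z}{t-z}\right|\lambda(dt).
\end{align*}

\begin{lemma}\label{lem:potential}
We have $\int(2/t)\lambda(dt)=1$. The function $G$ is continuous on
$\{\re z\ge0\}$, harmonic on $\{\re z>0\}\setminus I$, and bounded if
$b<\infty$. It equals $0$ on the imaginary axis and $\kappa$ on $I$, and
$G(z)=\re z+O(|z|^3)$ as $z\to0$.
\end{lemma}

\begin{proof}
The density of $\lambda$ is locally in $L^{3/2}$, and the logarithmic kernel
depends continuously on $z$ in $L^3$ of any bounded interval. If $b=\infty$,
their product is $O(t^{-2})$ as $t\to\infty$, locally uniformly in $z$. This
gives continuity. Harmonicity, the value on the imaginary axis, and
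$G(z)\to0$ at infinity when $b<\infty$ follow from the definition.

For $w<u<v$, we have
$\int_u^v(s-w)^{-1}\{(s-u)(v-s)\}^{-1/2}ds=\pi\{(u-w)(v-w)\}^{-1/2}$ and
$\int_u^\infty(s-w)^{-1}(s-u)^{-1/2}ds=\pi(u-w)^{-1/2}$. The substitution
$s=t^2$ therefore gives
\begin{align*}
g(z):=\int_I\frac{2t}{t^2-z^2}\,\lambda(dt)
=\frac1{\sqrt{(1-z^2/a^2)(1-z^2/b^2)}}
\end{align*}
for $-a<z<a$, and by analytic continuation for nonreal $z$. The first claim is
$g(0)=1$. In the first quadrant, $G(z)=\re\int_0^zg(w)\,dw$, and
$G(\bar z)=G(z)$. This yields the expansion at zero and
$G(a)=aK(a/b)=\kappa$. The boundary values of $g$ on $(a,b)$ are purely
imaginary, so $G$ is constant on $I$.
\end{proof}

\begin{lemma}\label{lem:nodes}
There are nodes $z_1=1$ and $z_2,z_3,\ldots\in I$ with the following
properties. First, $aj\le\sum_{l\le j}z_l\le C\ell_j^3$. Second, for every
compact $I_0\subset I$ and $\varepsilon>0$, there is a constant $C$ such that
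$\max_{z\in I_0}|\Theta_j(z)|\le Ce^{-(\kappa-\varepsilon)\ell_j}$ for all
$j$.
\end{lemma}

\begin{proof}
Take a Poisson point process with intensity $dv\,\lambda(dt)$ on
$\{(v,t):v>0,\ t\in I,\ t\le a+v\}$. List its points as $(v_j,z_j)$, $j\ge2$,
in increasing order of $v_j$. Let $u\ge0$ be bounded and $\lambda$-integrable.
The sums of $u(z_j)$ over $k<v_j\le k+1$ are independent for different
integers $k$. Their variances are bounded, and their means tend to
$\int u\,d\lambda$. By Kolmogorov's strong law and monotonicity,
\begin{align*}
v^{-1}\sum_{v_j\le v}u(z_j)\to\int u\,d\lambda
\quad\text{almost surely as }v\to\infty.
\end{align*}
By separability, we can fix a realization in which this holds for $u(t)=2/t$
and for all continuous $u\ge0$ with compact support. Lemma~\ref{lem:potential}
then gives $\ell_j/v_j\to1$. Hence $\max_{l\le j}z_l\le C\ell_j$, and
$\sum_{l\le j}z_l\le\frac12\ell_j\max_{l\le j}z_l^2\le C\ell_j^3$. All nodes
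are at least $a$, so the first property holds.

For the second, let
\begin{align*}
u_{k,z}(t)=\min\left\{\log\left|\frac{t+z}{t-z}\right|,\ \max(k-t,0)\right\}.
\end{align*}
By monotone convergence and Dini's theorem,
$\int u_{k,z}\,d\lambda\uparrow G(z)=\kappa$ uniformly in $z\in I_0$ as
$k\to\infty$. Fix $k$ so that these integrals exceed $\kappa-\varepsilon/2$.
The family $\{u_{k,z}:z\in I_0\}$ is compact in the uniform norm and has a
common compact support, so the convergence above is uniform over it. Every
factor of $\Theta_j(z)$ has modulus at most one. Thus, for large $j$ and all
$z\in I_0$,
\begin{align*}
-\log|\Theta_j(z)|\ge\sum_{2\le l\le j}u_{k,z}(z_l)
\ge(\kappa-\varepsilon)\ell_j.
\end{align*}
The finitely many remaining $j$ are absorbed in $C$.
\end{proof}

\begin{lemma}\label{lem:basis}
The functions defined by \eqref{eq:laplace} have the following properties.
\begin{enumerate}
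\item[(a)] They are orthonormal in $L^2[0,\infty)$, and
$\|\phi_j\|_\infty^2\le2\sum_{l\le j}z_l$.
\item[(b)] For $z\in I$ and $x\ge0$, we have
$e^{-zx}=\sum_j\hat\phi_j(z)\phi_j(x)$. For compact $I_0\subset I$ and
$\varepsilon>0$, we have
$\max_{I_0}|\hat\phi_j|\le Ce^{-(\kappa-\varepsilon)\ell_j}$.
\item[(c)] If $0<\varepsilon<1$ and $\theta=a\varepsilon/2$, then
\begin{align*}
\int_0^\infty|\phi_j(x)|^{1+\theta}e^{\theta x}dx
\le C\ell_j\,e^{\theta(1+\varepsilon)\ell_j}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This part holds for arbitrary positive nodes. On the imaginary axis
$|\Theta_j|=1$, so $\|\phi_j\|_2=1$ by Plancherel's theorem. For $l<j$, the
rational function $\hat\phi_j(z)\hat\phi_l(-z)$ has no pole in $\re z\ge0$ and
is $O(|z|^{-2})$ at infinity. Its integral over the imaginary axis vanishes,
which gives orthogonality.

The span of $\phi_1,\ldots,\phi_j$ is the solution space of
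$\prod_{l\le j}(d/dx+z_l)u=0$, and so is invariant under translation. Since
$\phi_l(0)=\lim_{z\to\infty}z\hat\phi_l(z)=\sqrt{2z_l}$, every $u$ in this
span satisfies $u(0)^2\le2\|u\|_2^2\sum_{l\le j}z_l$. Apply this to
$u=\phi_j(x+\cdot)$, whose norm is at most one.

(b) Apply (a) to the nodes $z_1,\ldots,z_d,z$. The span of the resulting $d+1$
functions contains $e^{-zx}$. By \eqref{eq:laplace}, its coefficients are
$\hat\phi_1(z),\ldots,\hat\phi_d(z)$ and $\Theta_d(z)/\sqrt{2z}$. Therefore
\begin{align*}
\Big|e^{-zx}-\sum_{j\le d}\hat\phi_j(z)\phi_j(x)\Big|
\le|\Theta_d(z)|\Big(1+z^{-1}\sum_{l\le d}z_l\Big)^{1/2},
\end{align*}
which tends to zero by Lemma~\ref{lem:nodes}. The bound on the coefficients
follows from the same lemma, because
$|\hat\phi_j(z)|\le\sqrt{2/a}\,|\Theta_{j-1}(z)|$ and
$\ell_j-\ell_{j-1}\le2/a$.

(c) Put $x_0=(1+\varepsilon)\ell_j$. On the line $\re z=-\theta$, the $l$th
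factor of $\Theta_{j-1}$ has modulus at most $(z_l+\theta)/(z_l-\theta)$.
Plancherel's theorem on this line gives
\begin{align*}
\int_0^\infty\phi_j(x)^2e^{2\theta x}dx
\le\frac{z_j}{z_j-\theta}\prod_{l<j}\Big(\frac{z_l+\theta}{z_l-\theta}\Big)^2
\le\exp\Big(\sum_{l\le j}\frac{4\theta}{z_l-\theta}\Big)
\le e^{2\theta x_0}.
\end{align*}
The last step uses $z_l-\theta\ge(1-\varepsilon/2)z_l\ge z_l/(1+\varepsilon)$.
Thus $v(x)=|\phi_j(x)|e^{\theta(x-x_0)}$ satisfies $\int v^2\le1$.

We split the integral in (c) at $x_0$ and use $y^{1+\theta}\le1+y^2$ for
$y\ge0$. The part over $[0,x_0]$ is at most $e^{\theta x_0}(x_0+1)$. The other
part equals
\begin{align*}
e^{\theta x_0}\int_{x_0}^\infty v(x)^{1+\theta}e^{-\theta^2(x-x_0)}dx
\le e^{\theta x_0}(\theta^{-2}+1).
\end{align*}
As $\ell_j\ge2$, this proves (c).
\end{proof}

The next lemma bounds a process that drifts toward zero and whose increments
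may have infinite variance. Related moment bounds are given in
\cite{Pemantle1999}.

\begin{lemma}\label{lem:drift}
Let $(\Lambda_i)$ be adapted to $(\cF_i)$, and suppose that its increments
$\Delta_i=\Lambda_i-\Lambda_{i-1}$ satisfy $\Ex|\Delta_i|^q\le m$, where
$1<q\le2$. Let $0\le n_*<n$ and $w>0$. Let $\mathcal G$ be an event on which
$|\Lambda_{n_*}|\le w(n-n_*)/2$ and
\begin{align*}
\sgn(\Lambda_i)\,\Ex[\Delta_{i+1}|\cF_i]\le-w
\quad\text{whenever } n_*\le i<n \text{ and }\Lambda_i\ne0.
\end{align*}
Then $P(\mathcal G\cap\{|\Lambda_n|>t\})\le C_q\,m/(wt^{q-1})$ for all
$t\ge w$, where $C_q$ depends only on $q$.
\end{lemma}

\begin{proof}
Let $\zeta_i=\Delta_i-\Ex[\Delta_i|\cF_{i-1}]$. For $1\le k\le n$, put
\begin{align*}
V_k=\max_{0\le l\le k}\Big|\sum_{n-l<i\le n}\zeta_i\Big|
+\max_{n-k<i\le n}|\Delta_i|,
\end{align*}
and put $V_k=V_n$ for $k>n$. The first term is at most twice the maximum
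modulus of the martingale with increments $\zeta_i$ started at time $n-k$. The
inequalities of Doob and von Bahr--Esseen give $\Ex[V_k^q]\le C_qkm$.

Suppose that $\mathcal G$ occurs and $\Lambda_n>t$. If $\Lambda_i>0$ for all
$n_*\le i\le n$, take $k=n-n_*$; then $t<wk/2-wk+V_k$. Otherwise, let
$n-k\ge n_*$ be the last time before $n$ at which the process is nonpositive;
then
\begin{align*}
t<|\Delta_{n-k+1}|-w(k-1)+\sum_{n-k+1<i\le n}\zeta_i\le V_k-w(k-1).
\end{align*}
In both cases $V_k>(t+wk)/2$, because $t\ge w$. The case $\Lambda_n<-t$ is
symmetric.

Let $r\ge0$ be the smallest integer with $k\le2^rt/w$. Then
$t+wk\ge2^{r-1}t$, so $V_{\lfloor2^rt/w\rfloor}>2^{r-2}t$. By Markov's
inequality, the probability that this happens for some $r$ is at most
\begin{align*}
\sum_{r\ge0}\frac{C_q\,m\,2^rt/w}{(2^{r-2}t)^q}.
\end{align*}
Since $q>1$, this is a constant multiple of $m/(wt^{q-1})$.
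\end{proof}

The following lemma contains the lower bound. It holds simultaneously for all
coefficients, and hence for all designs.

\begin{lemma}\label{lem:lower}
Assume Condition (E) and let $\varepsilon>0$. There are a nonrandom
probability measure $\sigma$ with compact support in $\cB$ and events
$\mathcal E_n$, determined by the covariates, with $P(\mathcal E_n)\to1$ and
the following property. For large $n$, on $\mathcal E_n$,
\begin{align*}
\sigma\Big\{\beta:\Big|\sum_{i=1}^nc_ie^{\beta X_i}\Big|\ge n^{1-\rho}\Big\}
\ge1-\frac{\kappa+\varepsilon}{\rho}
\end{align*}
for all $\rho>0$ and all real $c_1,\ldots,c_n$ with $1/2\le|c_i|\le2$.
\end{lemma}

\begin{proof}
Since $aK(a/b)\to aK(0)$ as $b\to\infty$, it suffices to treat $b<\infty$.

\emph{Step 1: the event.} Let $L=\log n$, $R=\log L$ and
$M=\max_iX_i=X_{i^*}$. Let $\mathcal E_n$ be the event that
\begin{align}\label{eq:event}
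|M-L|\le R,\qquad \sum_ie^{X_i}\le nL^2,\qquad
\sum_{i\ne i^*}e^{-(1+R)(M-X_i)}\le\frac18.
\end{align}
The first condition fails with probability at most
$\bar c/L+e^{-\underline cL}$. The second then holds with probability tending
to one by Markov's inequality, since
$\Ex[e^X1\{X\le L+R\}]\le\bar c(L+R)$. For the third, note that
\begin{align*}
\int_0^xe^{-(1+R)(x-y)}f(y)\,dy\le\frac{\bar c\,e^{-x}}R
\le\frac{\bar c}{\underline cR}\,P(X>x).
\end{align*}
The last sum in \eqref{eq:event} therefore has expectation at most
\begin{align*}
\frac{\bar c}{\underline cR}\,n(n-1)\int_0^\infty
P(X\le x)^{n-2}P(X>x)f(x)\,dx=\frac{\bar c}{\underline cR}\to0.
\end{align*}
Hence $P(\mathcal E_n)\to1$. From now on we work on $\mathcal E_n$. All error
terms below have nonrandom bounds that do not depend on the $c_i$.

\emph{Step 2: a point near the origin at which the sum is large.} For complex
$z$, put
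\begin{align*}
F(z)=\sum_ic_ie^{(1-z)X_i},\qquad U(z)=\log(2nL^2)-\log|F(z)|.
\end{align*}
By \eqref{eq:event}, $|F(-R)|\ge\frac14e^{(1+R)M}$. So $F$ is a nonzero entire
function, and $U$ is superharmonic. Since $0\le X_i\le M$,
\begin{align}\label{eq:signs}
U(z)\ge0\quad(\re z\ge0),\qquad U(z)\ge M\re z\quad(\re z\le0).
\end{align}
Thus $U(z)-M\re z$ is nonnegative and superharmonic in the left half-plane.
Such a function dominates the Poisson integral of its boundary values
\cite{Ransford1995}. At $z=-R$, this gives
\begin{align*}
\int_{-\infty}^\infty\frac{R\,U(\iu y)}{\pi(R^2+y^2)}\,dy
\le U(-R)+MR\le\log(8L^2)+L-M\le\log(8L^3).
\end{align*}
Restricting the integral to $|y|\le L^{-1/2}$, we find a point $y_0$ in this
range with $U(\iu y_0)\le C\sqrt L(\log L)^2=o(L)$.

\emph{Step 3: crossing the imaginary axis.} Fix $0<r<a$. The value
$U(\iu y_0)$ is at least the Poisson integral of $U$ over the circle $|z|=r$.
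Since $y_0\to0$, the Poisson kernel is $\{1+o(1)\}/(2\pi)$ uniformly in the
angle. By \eqref{eq:signs}, the left half of the circle contributes at least
$-\{1+o(1)\}rM/\pi$, and $U\ge0$ on the right half. As $M=\{1+o(1)\}L$, we
obtain
\begin{align}\label{eq:semicircle}
\frac1{2r}\int_{-\pi/2}^{\pi/2}U(re^{\iu\gamma})\,d\gamma\le\{1+o(1)\}L.
\end{align}

\emph{Step 4: from the semicircle to the interval.} Start a planar Brownian
motion at a point $z$ with $\re z>0$, and stop it when it reaches $I$ or the
imaginary axis. Let $\omega_z$ be the restriction to $I$ of the distribution
of its final position. Optional stopping, applied to the bounded harmonic
function $G$, gives $\omega_z(I)=G(z)/\kappa$. Applied to the bounded
nonnegative superharmonic functions $\min(U,k)$, with $k\to\infty$, it gives
$\int U\,d\omega_z\le U(z)$.

Define the nonrandom measure
$\sigma_r=(2r)^{-1}\int_{-\pi/2}^{\pi/2}\omega_{re^{\iu\gamma}}\,d\gamma$. By
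\eqref{eq:semicircle} and Lemma~\ref{lem:potential},
\begin{align*}
\int U\,d\sigma_r\le\{1+o(1)\}L,\qquad
\sigma_r(I)=\frac1{2r\kappa}\int_{-\pi/2}^{\pi/2}G(re^{\iu\gamma})\,d\gamma
=\frac{1+O(r^2)}\kappa.
\end{align*}
Fix $r$ so small that $1/\sigma_r(I)<\kappa+\varepsilon$. Let $\sigma$ be the
image of $\sigma_r/\sigma_r(I)$ under $z\mapsto1-z$. For large $n$,
\begin{align*}
\int U(1-\beta)\,\sigma(d\beta)\le(\kappa+\varepsilon)L.
\end{align*}
Now $U\ge0$ on $I$, and $U(z)\le\rho L$ implies $|F(z)|\ge n^{1-\rho}$.
Markov's inequality completes the proof.
\end{proof}

To allow for unequal arm sizes, define
\begin{align*}
W_n^*(\beta)=\sum_ic_ie^{\beta X_i},\qquad
c_i=\begin{cases}n/(2n_1),&T_i=1,\\-n/(2n_0),&T_i=0.\end{cases}
\end{align*}
We always have $|c_i|\ge1/2$. If $n_0,n_1\ge n/4$, then $|c_i|\le2$ and
$|c_i-(2T_i-1)|\le2|D_n|/n$. The last lemma applies to any number of
covariates.

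\begin{lemma}\label{lem:wald}
Assume model \eqref{eq:true}, $\Ex[e^{\beta X}]<\infty$ and $n_1/n\Pcon1/2$.
Then
\begin{align}\label{eq:wald}
\frac{\hat\delta-\delta}{\se}
=\{1+o_P(1)\}\left\{\xi_n+\tau_n\frac{W_n^*(\beta)}{\sqrt n}\right\}.
\end{align}
Here $\tau_n>0$ depends only on the covariates and assignments, and the
conditional distribution of $\xi_n$ given these converges to $N(0,1)$ in
probability. The quantities $\tau_n$ and $\sqrt n\,\se$, and their
reciprocals, are $O_P(1)$. If, in addition, $D_n$ and $W_n(\beta)$ are
$o_P(\sqrt n)$, then the conclusions of Theorem~\ref{thm:test}(i) hold at
$\beta$.
\end{lemma}

\begin{proof}
Let $\bar\nu_t$ be the average of $\nu_i=e^{\mu+\beta X_i}$ in arm $t$. The
law of large numbers gives $\bar\nu_t=O_P(1)$. Choose $\nu_*>0$ with
$P(\nu_i<\nu_*)<1/4$. With probability tending to one, each arm has at least
$n/8$ patients with $\nu_i\ge\nu_*$, so that $\bar\nu_t\ge\nu_*/8$.

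Given the covariates and assignments, $Y_{(1)}$ and $Y_{(0)}$ are independent
Poisson variables with means $m_1=e^\delta n_1\bar\nu_1$ and
$m_0=n_0\bar\nu_0$. Both means are of exact order $n$ in probability. Put
$v_n=(1/m_1+1/m_0)^{1/2}$, so that $\se/v_n\Pcon1$. The estimate with $\beta$
known satisfies
\begin{align*}
\tilde\delta-\delta=\log(Y_{(1)}/m_1)-\log(Y_{(0)}/m_0).
\end{align*}
By the normal approximation to the Poisson distribution and the delta method,
$\xi_n=(\tilde\delta-\delta)/v_n$ has the stated limit. For some $\tilde\nu$
between $\bar\nu_0$ and $\bar\nu_1$,
\begin{align*}
\hat\delta-\tilde\delta=\log\frac{\bar\nu_1}{\bar\nu_0}
=\frac{\bar\nu_1-\bar\nu_0}{\tilde\nu}
=\frac{2e^\mu W_n^*(\beta)}{n\tilde\nu}.
\end{align*}
This proves \eqref{eq:wald} with $\tau_n=2e^\mu/(\tilde\nu\sqrt n\,v_n)$.

Under the additional assumption,
$W_n^*(\beta)=W_n(\beta)+O_P(|D_n|)=o_P(\sqrt n)$. Hence
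$\hat\delta-\tilde\delta=o_P(n^{-1/2})$, and \eqref{eq:wald} converges to
$N(0,1)$. Also $\bar\nu_1-\bar\nu_0\Pcon0$, so both averages converge to
$\Ex[e^{\mu+\beta X}]$. This gives the limit of $n\,\se^{\,2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:imbalance}}]
(i) We give the proof for any fixed $p$, in the notation \eqref{eq:tensor}.
Let $\theta=a\varepsilon/2$ and $q=1+\theta$. Taking products in
Lemmas~\ref{lem:nodes} and~\ref{lem:basis}, we find that the $\phi_j$ are
orthonormal and that
\begin{align}\label{eq:facts}
\#\{j:\ell_j\le t\}\le Ct^{3p},\qquad
\|\phi_j\|_\infty\le C\ell_j^{3p/2},\qquad
\Ex|\psi_j(X)|^q\le C\ell_j^p\,e^{\theta(1+\varepsilon)\ell_j}.
\end{align}
The series in Lemma~\ref{lem:basis}(b) converges absolutely, so
$e^{\beta x}=\sum_j\{\prod_k\hat\phi_{j_k}(1-\beta_k)\}\psi_j(x)$. Summing
over the patients with their signs gives
\begin{align}\label{eq:expansion}
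\max_{\beta\in\cB_0}|W_n(\beta)|
\le C\sum_je^{-(\kappa_1-\varepsilon)\ell_j}|\Lambda_{n,j}|.
\end{align}

\emph{Step 1: the drift.} The symmetric matrix
$Q_N=\Ex[\hat Q_N]=\int\phi\phi^\top e^{|x|}f(x)\,dx$ has all eigenvalues at
least $\underline c$, by orthonormality. By \eqref{eq:facts}, both $\#\cJ_N$
and $\sup_x\|\phi(x)\|$ are bounded by a power of $\log N$ for large $N$. For
$j,l\in\cJ_N$, the von Bahr--Esseen inequality gives
\begin{align*}
\Ex|(\hat Q_N-Q_N)_{jl}|^q
\le CN^{-\theta}\|\phi_l\|_\infty^q\,\Ex|\psi_j(X)|^q
\le N^{-\theta+\theta(1-\varepsilon^2)+o(1)}=N^{-\theta\varepsilon^2+o(1)}.
\end{align*}
Put $\eta=\theta\varepsilon^2/4$. By Markov's inequality, the event
$\mathcal G_N=\{\|\hat Q_N-Q_N\|\le N^{-\eta}\}$ fails with probability at
most $N^{-2\eta+o(1)}$.

For large $N$, on $\mathcal G_N$, we have $\|\hat Q_N^{-1}\|\le2/\underline c$.
As $w_N$ tends to zero faster than any negative power of $\log N$, the
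truncation in the design is then inactive. Let $\cF_i$ be generated by the
first $i$ covariates and assignments. For $N\le i<2N$, on $\mathcal G_N$, the
vector $\Lambda_i=(\Lambda_{i,j})_{j\in\cJ_N}$ satisfies
\begin{align*}
\Ex[\Lambda_{i+1}-\Lambda_i|\cF_i]=-w_N^2Q_N\hat Q_N^{-1}s_i
=-w_N^2\{s_i+(Q_N-\hat Q_N)\hat Q_N^{-1}s_i\}.
\end{align*}
The second vector in braces has norm at most $1/2$ for large $N$.

Let $n_*$ be the largest power of two not exceeding $n^{1-\varepsilon}$. Put
$\cJ=\cJ_{n_*}$ and $w=\frac18\exp(-2\sqrt{\log n})=n^{-o(1)}$. With
probability tending to one, $\mathcal G_N$ occurs for all powers of two
$N\ge n_*$. On that event, each process $(\Lambda_{i,j})_i$ with $j\in\cJ$
satisfies the drift condition of Lemma~\ref{lem:drift}.

\emph{Step 2: features in $\cJ$.} For $j\in\cJ$, \eqref{eq:facts} gives
$\Ex|\psi_j(X)|\le1+\Ex|\psi_j(X)|^q\le n^{\theta+o(1)}$. Since
$\theta\le\varepsilon/2$, it follows that
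$\Ex|\Lambda_{n_*,j}|\le n^{1-\varepsilon/2+o(1)}$. As $\#\cJ=n^{o(1)}$, with
probability tending to one $|\Lambda_{n_*,j}|\le w(n-n_*)/2$ for all
$j\in\cJ$.

Let $\mathcal G$ be the intersection of this event with the event from
Step~1. Apply Lemma~\ref{lem:drift} with
$t=n^{2\varepsilon}e^{\ell_j}\ge n^\varepsilon e^{(1+\varepsilon)\ell_j}$. By
\eqref{eq:facts}, the resulting bound is $n^{-\theta\varepsilon+o(1)}$,
uniformly in $j\in\cJ$. A union bound gives
\begin{align}\label{eq:features}
P\big\{|\Lambda_{n,j}|\le n^{2\varepsilon}e^{\ell_j}\text{ for all }j\in\cJ
\big\}\to1.
\end{align}
Taking $j=(1,\ldots,1)$ shows that $D_n=O_P(n^{2\varepsilon})$. On the event
in \eqref{eq:features}, the terms of \eqref{eq:expansion} with $j\in\cJ$ sum
to at most $n^{1-\kappa_1+3\varepsilon+o(1)}$, because $\ell_j\le\log n$.

\emph{Step 3: the remaining features.} Since
$\theta(1+\varepsilon)<\varepsilon$, every $j$ satisfies
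$\Ex|\Lambda_{n,j}|\le n\Ex|\psi_j(X)|\le Cne^{\varepsilon\ell_j}$. Also
$\sum_je^{-\varepsilon\ell_j}<\infty$, by \eqref{eq:facts}. The terms of
\eqref{eq:expansion} with $j\notin\cJ$ therefore have total expectation at
most
\begin{align*}
Cn\sum_{j\notin\cJ}e^{-(\kappa_1-2\varepsilon)\ell_j}
\le Cn\,n_*^{-(1-\varepsilon)(\kappa_1-3\varepsilon)}
\le Cn^{1-(1-2\varepsilon)(\kappa_1-3\varepsilon)}
\le Cn^{1-\kappa_1+5\varepsilon}.
\end{align*}
Together with Step~2, this proves (i).

(ii) Apply Lemma~\ref{lem:lower} with $\varepsilon/2$ in place of
$\varepsilon$, with $\rho=\kappa+\varepsilon$ and with $c_i=2T_i-1$. Let
$\cB_0$ be the support of $\sigma$. For large $n$, on $\mathcal E_n$, every
assignment satisfies
\begin{align*}
\sigma\{\beta:|W_n(\beta)|\ge n^{1-\rho}\}\ge\varepsilon/(2\rho)>0.
\end{align*}
This proves the first assertion. For the second, take expectations under the
given design. Fubini's theorem and the reverse Fatou lemma give
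\begin{align*}
\int\limsup_nP\{|W_n(\beta)|\ge n^{1-\rho}\}\,\sigma(d\beta)
\ge\varepsilon/(2\rho),
\end{align*}
so the integrand is positive for some $\beta\in\cB_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:test}}]
(i) The condition on $\varepsilon$ implies $\varepsilon<1/10<\kappa_1/3$ and
$1-\kappa_1+5\varepsilon<1/2$. By Theorem~\ref{thm:imbalance}(i), both $D_n$
and $W_n(\beta)$ are $o_P(\sqrt n)$. Lemma~\ref{lem:wald} gives the result.

(ii) Choose $\varepsilon>0$ and $\rho$ with $\kappa+\varepsilon<\rho<1/2$, and
let $p_n(\beta)=P\{|W_n^*(\beta)|\ge n^{1-\rho}\}$. The joint distribution of
the covariates and assignments does not depend on $\beta$. With probability
tending to one, the coefficients of $W_n^*$ meet the requirement of
Lemma~\ref{lem:lower}. Fubini's theorem and the reverse Fatou lemma now give
\begin{align}\label{eq:pn}
\sup_{\beta\in\cB}\limsup_np_n(\beta)\ge1-(\kappa+\varepsilon)/\rho>0.
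\end{align}
Since $1-\rho>1/2$, Lemma~\ref{lem:wald} shows that
$\sqrt n(\hat\delta-\delta)$ is not bounded in probability at any $\beta$ with
$\limsup_np_n(\beta)>0$.

Let $\Psi(t)=P\{|N(t,1)|>Z_{1-\alpha/2}\}$. Conditioning on the covariates and
assignments in \eqref{eq:wald}, we obtain, for each fixed $\beta$,
\begin{align*}
\alpha_n(\beta)=\Ex\big[\Psi\{\tau_nW_n^*(\beta)/\sqrt n\}\big]+o(1).
\end{align*}
We have $\Psi\ge\alpha$, $\Psi(t)\to1$ as $|t|\to\infty$, and
$1/\tau_n=O_P(1)$. Hence
\begin{align*}
\alpha_n(\beta)\ge\alpha+(1-\alpha)p_n(\beta)-o(1).
\end{align*}
Combine this with \eqref{eq:pn}, and let $\varepsilon\downarrow0$ and
$\rho\uparrow1/2$. The resulting bound is $\alpha+(1-\alpha)(1-2\kappa)$,
which is \eqref{eq:size}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:common}}]
(i) As $e^{\beta x}$ is monotone, the absolute differences within the pairs
sum to at most $\max_ie^{\beta X_i}$. Therefore
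$|W_n(\beta)|\le2\max_ie^{\beta X_i}=O_P(n^{\max(\beta,0)})$. Also
$|D_n|\le1$, so Lemma~\ref{lem:wald} applies.

(ii) Condition on the random numbers used by the design, on the index $i^*$ of
the largest covariate $M$, and on all the other covariates. Let $M'$ be the
largest of those. This fixes the ranks. The conditional density of $M$ at
$x>M'$ is at most $(\bar c/\underline c)e^{-(x-M')}$.

While $M$ stays in one interval of the partition, the assignments do not
change, so $W_n^*(\beta)$ equals $c_{i^*}e^{\beta M}$ plus a constant. Its
derivative in $M$ has modulus at least $e^{\beta M'}/4$. For fixed $t>0$, the
values of $M$ in that interval for which $|W_n^*(\beta)|\le t\sqrt n$ thus
have Lebesgue measure at most $8t\sqrt n\,e^{-\beta M'}$.

An interval of length one meets at most $3/h_n$ intervals of the partition.
Summing over $(M'+k,M'+k+1]$, $k\ge0$, we bound the conditional probability of
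$|W_n^*(\beta)|\le t\sqrt n$ by
\begin{align*}
Ct\sqrt n\,e^{-\beta M'}/h_n.
\end{align*}
Under Condition (E), $M'=\log n+O_P(1)$, so this bound tends to zero in
probability. Hence $|W_n^*(\beta)|/\sqrt n\Pcon\infty$, and \eqref{eq:wald}
gives $|S|\Pcon\infty$ under $H_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}}]
Theorem~\ref{thm:imbalance}(i) and Lemma~\ref{lem:wald} were proved for any
fixed $p$, and together they give Theorem~\ref{thm:test}(i). For the lower
bounds, restrict $\beta$ to the vectors $(\beta_1,0,\ldots,0)$ with
$\beta_1\in\cB$. These belong to $\cB^p$ because $\beta_L\le0<\beta_U$. The
first covariate satisfies Condition (E). Lemma~\ref{lem:lower} holds for all
coefficients simultaneously, so it also covers assignments that depend on the
other covariates. The proofs of Theorems~\ref{thm:imbalance}(ii)
and~\ref{thm:test}(ii) then apply without change.
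\end{proof}

\end{document}
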